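# How Well Can a Weighted Data Split Be Matched?

Claude

*Autonomous unpublished manuscript*

A split of regression data is matched when its parts have proportional cross-product matrices. We determine how closely the parts can always be matched when the observations may be weighted. Every $n\times p$ design in general position with $h=p/n<1/K$ can be weighted and divided into $K$ parts so that each part carries, in every direction, at least the fraction $K^{-1}\{\sqrt{1-h}-\sqrt{(K-1)h}\}^2$ of the pooled weighted cross-product matrix. Normal designs show that this fraction is best possible when $K$ is fixed and $n$ and $p$ grow in proportion. The result is an existence theorem, in which the weights and part sizes are not prescribed.

KEY WORDS: Data splitting; Matched splits; Leverage; Stable polynomials.

## 1. INTRODUCTION

Picard and Cook (1984) recommended choosing validation data whose second moments agree with those of the whole design. They called such splits *matched* and showed that matching protects all subset fits against added bias. Elsewhere in the same article they weighted the validation residuals so as to represent a region of predictive interest. The two ideas together raise a question. If the observations may be weighted as well as divided, how good a match can be guaranteed?

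This article answers the question in terms of the number of carriers per observation. For a design in general position, a two-way match whose quality does not deteriorate with dimension is available whenever $n/p$ stays bounded above 2 by a fixed margin. No condition on leverage is needed, and the guaranteed quality is asymptotically the best possible. By comparison, $n\ge 2p$ is required merely for both parts to have full rank.

Section 2 defines the criterion and reviews earlier work. The main results are stated in Section 3, and their consequences for prediction and assessment in Section 4. Section 5 contains examples and Section 6 some remarks on limitations. Proofs of the theorems are in the Appendix.

## 2. MOTIVATION AND BACKGROUND

### 2.1 Weighted Splits

Let $Y=X\beta+\epsilon$, where $X$ is $n\times p$ of rank $p$ with rows $x_i^T$, and the errors are independent with mean 0 and variance $\sigma^2$. A *weighted split* consists of weights $w_i>0$ and a partition of the observations into parts $V_1,\dots,V_K$, $K\ge2$, all chosen without reference to $Y$. Put
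$$C_k=\sum_{i\in V_k}w_ix_ix_i^T,\qquad C=\sum_{k}C_k .$$
When the weights sum to one they define a distribution on the design points, and $C$ describes that region of prediction. The weighted leverages are $h_i=w_ix_i^TC^{-1}x_i$.

The *share* of the split is the largest $y$ such that
$$C_k\ge yC\quad\text{for all }k, \tag{2.1}$$
in the ordering of nonnegative definite matrices. It is invariant under reparameterization, and it is positive exactly when every part has full rank. It is at most $1/K$, with equality exactly when the $C_k$ coincide. For two parts of equal size and equal weights, share $1/2$ is Picard and Cook's matching condition. Write $\Lambda_K(X)$ for the supremum of the share over all weighted splits.

### 2.2 The Rank Obstruction

Let $\rho(D)$ be the rank lost when the rows in a set $D$ are deleted, and put
$$\eta(X)=\max_{D\neq\emptyset}\rho(D)/|D| .$$
A part of full rank must contain at least $\rho(D)$ members of $D$. A positive share therefore requires $\eta(X)\le1/K$, and Edmonds (1965) showed that this condition is also sufficient. His theorem does not indicate how large the share can be.

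A design is in *general position* if every $p$ of its rows are linearly independent. In that case $\eta(X)=p/n$.

### 2.3 Earlier Work

Algorithms for splitting have been proposed by Snee (1977) and Joseph and Vakayil (2022), among others. The relevant worst-case guarantees come from outside statistics. Tverberg's (1966) theorem, applied to the matrices $x_ix_i^T$, gives exact equality of the $C_k$ with nonnegative weights, not all zero, once $n>(K-1)p(p+1)/2$. Batson, Spielman, and Srivastava (2012) approximate a given cross-product matrix with a number of weighted rows that is only linear in $p$, but they place no requirement on the remaining rows.

The closest results concern the Kadison–Singer problem, solved by Marcus, Spielman, and Srivastava (2015). Sharpening their bound, Bownik, Casazza, Marcus, and Speegle (2019) showed that a design with all leverages at most $h<1/4$ has an equally weighted two-way split of share at least
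$$\tfrac12-\sqrt{2h(1-2h)} . \tag{2.2}$$
Leake and Ravichandran (2020) obtained the same bound, together with upper bounds on the $C_k$ for more parts. Kathuria (2026) approaches the equal-weight problem through free probability.

A design in general position can be weighted so that all leverages equal $p/n$ (Tyler 1987; Forster 2002). Thus (2.2) yields a weighted split when $n>4p$. This is the best explicit two-way guarantee we know of in the published literature.

## 3. FORMAL DEVELOPMENTS

For $0<h\le1/K$, define
$$\lambda_K(h)=\frac1K\left\{\sqrt{1-h}-\sqrt{(K-1)h}\right\}^2
=\sin^2\!\left(\arcsin K^{-1/2}-\arcsin h^{1/2}\right). \tag{3.1}$$

**Theorem 1.** Let $0<h<1/K$. Suppose that $p\le hn$ and that
$$\rho(D)<h|D|\quad\text{whenever }0<|D|<n. \tag{3.2}$$
Then there is a weighted split into $K$ parts with share at least $\lambda_K(h)$ and with every weighted leverage at most $Kh$.

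The conditions hold for every $h$ with $\eta(X)<h<1/K$. They also hold with $h=p/n$ for a design in general position with $n>Kp$, because then $\rho(D)=\max(0,|D|-n+p)$.

**Theorem 2.** Fix $K$, let the entries of $X$ be independent standard normal, and let $n\to\infty$ with $p/n\to h\in(0,1/K]$. Then $\Lambda_K(X)\to\lambda_K(h)$ with probability one.

By Theorem 1, any slack in Edmonds's condition produces a share that depends only on $K$ and the amount of slack. By Theorem 2, the constant cannot be improved, however the weights and partition are adapted to $X$. Together they give
$$\inf_X\Lambda_K(X)\to\lambda_K(h)\quad\text{as } p/n\to h\in(0,1/K],$$
where the infimum is over designs in general position.

The number $\lambda_K(h)$ is the lower edge of Wachter's (1980) limiting distribution for the roots of a multivariate beta matrix. It is the limiting share obtained by dividing a normal sample at random into equal parts. Hence no design in general position is asymptotically harder to split than a normal sample. For a normal sample, neither searching nor weighting improves on the limiting share of a random split.

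For two parts,
$$\lambda_2(h)=\tfrac12-\sqrt{h(1-h)} .$$
The bound (2.2) equals $\lambda_2(2h)$, so Theorem 1 obtains the same match from half as many observations. Table 1 gives some values.

*Table 1. Guaranteed Two-Way Share for Designs in General Position*

| $n/p$ | 20 | 10 | 5 | 4 | 3 | 2.5 |
|---|---|---|---|---|---|---|
| Equal leverages and (2.2) | .200 | .100 | .010 | none | none | none |
| Theorem 1 | .282 | .200 | .100 | .067 | .029 | .010 |

The proof of Theorem 1 uses the expected characteristic polynomial of Marcus et al. (2015). Instead of estimating its roots one observation at a time, we use the weights to equalize, as far as possible, the effects of the individual observations on the polynomial. An exact trace identity then bounds the smallest root. Csikvári (2016) made a related use of a local inequality for graph matchings, with symmetry providing the equalization.

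## 4. PREDICTION AND ASSESSMENT

Take $K=2$ in Theorem 1, scale the weights to sum to one, and write $\lambda=\lambda_2(h)$. Use either part, $E$, for estimation and the other, $V$, for validation. The conditional integrated mean squared error of a fitted vector $\hat\beta$ is
$$\mathrm{IMSE}(C\mid\hat\beta)=\sigma^2+(\beta-\hat\beta)^TC(\beta-\hat\beta).$$

**Corollary.** Under the conditions of Theorem 1, this one split has the following properties.

(a) Fix any subset of the carriers and let $\hat\beta$ be its weighted least-squares fit on $E$. Let $b^*$ be the minimum of $(\beta-b)^TC(\beta-b)$ over vectors $b$ supported on the subset. Then
$$\mathbb E\,\mathrm{IMSE}(C\mid\hat\beta)\le\sigma^2+\frac{b^*}{(1-2h)^2}+\frac{2h\sigma^2}{\lambda^2}. \tag{4.1}$$

(b) Suppose the full model has an intercept, and let $\hat\beta$ be any function of the estimation data. The conditional mean of $2\sum_Vw_i(Y_i-x_i^T\hat\beta)^2$, divided by $\mathrm{IMSE}(C\mid\hat\beta)$, lies within $1\pm2\sqrt{h(1-h)}$.

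To verify these statements, choose coordinates in which $C=I$ and put $\varepsilon=2\sqrt{h(1-h)}$. Both $I-2C_E$ and $I-2C_V$ have norm at most $\varepsilon$. The subset becomes a subspace, with orthogonal projection $P$.

The bias $e=\beta-\mathbb E\hat\beta$ satisfies $PC_Ee=0$. Hence $\|Pe\|=\|P(I-2C_E)e\|\le\varepsilon\|e\|$, and
$$b^*=\|e\|^2-\|Pe\|^2\ge(1-2h)^2\|e\|^2 .$$
The inverse $G$ of $PC_EP$ on the subspace has norm at most $1/\lambda$. The variance term is therefore
$$\sigma^2\sum_Ew_i^2\|GPx_i\|^2\le\sigma^2\lambda^{-2}\sum_Ew_ih_i\le2h\sigma^2/\lambda^2 .$$
This proves (a).

The conditional mean in (b) is $2\sigma^2\sum_Vw_i+2(\beta-\hat\beta)^TC_V(\beta-\hat\beta)$. Applying (2.1) to the intercept gives $|2\sum_Vw_i-1|\le\varepsilon$, and (b) follows.

In general position, splitting thus inflates the squared bias of every subset fit by at most $\{n/(n-2p)\}^2$. The leverage bound keeps the variance term of order $\sigma^2p/n$ when $p/n$ is bounded away from $1/2$, even if the weights are very unequal.

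## 5. EXAMPLES

### 5.1 A Remote Observation

Fit a straight line to $n-1$ distinct points in $[0,1]$ and one point at $T>1$. With equal weights every split has share at most $(n-1)/T^2$, as is seen from the slope entry of a part that lacks the remote point. For $n=20$, Theorem 1 guarantees a two-way share of at least $.2$ whatever the value of $T$.

The example also shows why $C$ cannot be fixed in advance. Under any weights, a part lacking the remote point has slope entry no larger than its intercept entry. In $X^TX$ the ratio of these entries is at least $T^2/n$.

### 5.2 Paired Comparisons

Suppose each observation measures the difference between two of $p+1$ treatments. Such designs are usually far from general position. Assume that at least $c$ comparisons must be removed to disconnect the treatments.

If deleting $D$ leaves $j\ge2$ connected groups, then $|D|\ge cj/2$ and $\rho(D)=j-1<2|D|/c$. Theorem 1 therefore applies with $h=2/c$ whenever $c>2K$. A positive two-way share that does not depend on the number of treatments is available from $c=5$ onward.

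## 6. CONCLUDING REMARKS

The weights in Theorem 1 are supplied by the proof, and so is the region of prediction they define. Section 5.1 shows that some such freedom is unavoidable. When a particular region is required, Picard and Cook's quadratic forms can still be applied to the validation residuals, but (4.1) refers only to $C$.

The sizes of the parts are not controlled, and no guarantee is claimed for equal weights. The weights come from a fixed-point theorem, and we do not have an efficient algorithm for finding them. The value $\lambda_K(h)$ does provide a standard against which a splitting algorithm can be judged.

## APPENDIX

### A.1 Expected Determinants

Let $U$ be $n\times p$ with orthonormal columns and rows $u_i^T$. Put $A_i=u_iu_i^T$, so that $\sum A_i=I$. Give each index in a set $J$ an independent random label in $\{1,\dots,K\}$, with arbitrary distributions. Let $M_k$ be the sum of the $A_j$ with label $k$. For symmetric matrices $\mathbf B=(B_1,\dots,B_K)$, define
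$$F(\mathbf B)=\mathbb E\prod_{k=1}^K\det(B_k+M_k).$$
For a real vector $v$, replacing $B_k$ by $B_k+zvv^T$ changes $F$ affinely in $z$. Denote the slope by $\partial_{v,k}F$. With $\mathbf I=(I,\dots,I)$, call a real $\mathbf B$ *admissible* if $F(\mathbf B+t\mathbf I)>0$ for all $t\ge0$.

The first lemma collects standard facts from the method of Marcus et al. (2015). A proof is included for completeness.

**Lemma 1.**

(a) $F(\mathbf B)\ne0$ if every $B_k$ is complex symmetric with positive definite imaginary part.

(b) Admissibility is preserved along any continuous path of real $\mathbf B$ and label distributions on which $F(\mathbf B)\neq0$.

If $\mathbf B$ is admissible, the following also hold.

(c) Some labeling makes every $B_k+M_k$ positive definite.

(d) On $t\ge0$, the function $\phi(t)=(\partial_{v,k}F/F)(\mathbf B+t\mathbf I)$ either vanishes identically or decreases strictly to zero.

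(e) $B_1+\mathbb EM_1\ge0$.

*Proof.* Part (a) is clear for empty $J$. Suppose it holds for $J$, and put $\phi=\partial_{v,k}F/F$. Then $1+z\phi\ne0$ whenever $\operatorname{Im}z\ge0$, so
$$\phi=0\quad\text{or}\quad\operatorname{Im}\phi<0. \tag{A.1}$$
Adding an index to $J$ multiplies $F$ by one plus a convex combination of such numbers. This factor is nonzero, and (a) follows by induction.

For real $\mathbf B$, the polynomial $t\mapsto F(\mathbf B+t\mathbf I)$ is monic of degree $Kp$, and by (a) its roots are real. Admissibility means that its largest root is negative. That root moves continuously and cannot reach zero while $F(\mathbf B)\ne0$. This gives (b).

For (c), some value of the first label gives a positive conditional value of $F(\mathbf B)$. Move the distribution of that label linearly to a point mass at this value. By (b), admissibility is retained. Repeat with each label. At the end, all roots of $\prod_k\det(tI+B_k+M_k)$ are negative.

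In (d), $\phi$ is a real rational function that tends to zero at infinity. By (A.1), its derivative is nonpositive at real points that are not poles. This gives (d).

By (b) and (d), adding nonnegative definite matrices to the $B_k$ preserves admissibility. Add $Q\ge0$ to $B_1$, add $tI$ to the others, and let $t\to\infty$. The determinant is affine in each of the independent label indicators, so
$$\det(B_1+Q+\mathbb EM_1)=\mathbb E\det(B_1+Q+M_1)\ge0 .$$
If $B_1+\mathbb EM_1$ had a negative eigenvalue, we could choose $Q$ to retain it and make all the others positive. This contradiction proves (e). ∎

### A.2 Proof of Theorem 1

From now on the labels are uniform. Put
$$\lambda=\lambda_K(h),\qquad\theta=\frac{K-1}K,\qquad\gamma=\sqrt{\frac{(K-1)h}{1-h}}<1,\qquad\delta=\frac{\gamma}{\theta(1-\gamma)} .$$
Using $K\lambda=(1-h)(1-\gamma)^2$ and $1-Kh=(1-h)(1-\gamma^2)$, one obtains
$$\frac{\delta}{K(1+\delta)}-h=\lambda a^*,\qquad\text{where } a^*=\frac{\delta(1+\theta\delta)}{1+\delta}. \tag{A.2}$$

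Let $F$ use all $n$ indices and let $F_i$ omit index $i$. Abbreviate $\partial_{u_i,k}$ to $\partial_{ik}$. Evaluating at $\mathbf B=-y\mathbf I$, define the following functions of $y$:
$$f=F,\qquad f_i=F_i,\qquad\alpha_i=\frac{\partial_{i1}F_i}{F_i},\qquad b_i=\frac{\partial_{i1}\partial_{i2}F_i}{F_i},\qquad a_i=\frac{\partial_{i1}F}{F}.$$
Let $r$ be the smallest of all the roots of $f_1,\dots,f_n$, and take $y<r$. Then $-y\mathbf I$ is admissible for every $F_i$, and $\alpha_i\ge0$ by Lemma 1(d).

We have $F=(1+K^{-1}\sum_k\partial_{ik})F_i$ and $\partial_{i1}^2F_i=0$. Symmetry among the labels gives
$$f=(1+\alpha_i)f_i,\qquad a_i=\frac{\alpha_i+\theta b_i}{1+\alpha_i}. \tag{A.3}$$
In particular, $-y\mathbf I$ is admissible for $F$, and so $a_i\geq0$.

Adding $zA_i$ to both $B_1$ and $B_2$ multiplies $F_i$ by $1+2\alpha_iz+b_iz^2$. This polynomial has only real roots, by Lemma 1(a) and Hurwitz's theorem, on approaching $-y$ from the upper half-plane. Thus $b_i\le\alpha_i^2$, a case of the Rayleigh inequality for stable polynomials (Brändén 2007). Consequently,
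$$0\le a_i\le\frac{\alpha_i(1+\theta\alpha_i)}{1+\alpha_i}\le\alpha_i. \tag{A.4}$$

**Lemma 2.** There is a unique $y(U)<r$ at which $\max_i\alpha_i=\delta$. Both $y(U)$ and the values of the $\alpha_i$ there are continuous in $U$.

Suppose further that $UU^T$ is block diagonal with respect to a nonempty set $D$ and its possibly empty complement. Let the $D$ block have rank $\rho\le h|D|$, and suppose that $\alpha_i=\delta$ at $y(U)$ for all $i\in D$. Then $y(U)\ge\lambda$, with strict inequality if $\rho<h|D|$.

*Proof.* We first show that $\max\alpha_i\to\infty$ as $y\uparrow r$. If $f(r)>0$, this follows from (A.3), since some $f_i(r)=0$. If $f(r)=0$, then $r$ is the smallest root of $f$, and
$$\sum_i\alpha_i\ge\sum_ia_i=-\frac{f'(y)}{Kf(y)}\ge\frac1{K(r-y)} .$$
By Lemma 1(d), $\max\alpha_i$ therefore increases strictly from 0 to $\infty$ on $(-\infty,r)$. It is jointly continuous in $(y,U)$, and $r$ is continuous in $U$. The first assertions follow.

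Under the block assumption, $P=\sum_DA_i$ is a projection of rank $\rho$, with $PA_i=A_i$ for $i\in D$ and $PA_i=0$ otherwise. Consider the identity
$$\rho\det(M_1-yI)=\operatorname{tr}\{P(M_1-yI)\operatorname{adj}(M_1-yI)\}.$$
Multiply by the other $K-1$ determinants and take expectations. The quantity $u_i^T\operatorname{adj}(M_1-yI)u_i$ is unchanged when $A_i$ is removed from $M_1$. The event that $i$ has label 1 therefore contributes $K^{-1}\partial_{i1}F_i$ to the term involving $PM_1$. Dividing by $f$ gives
$$\rho=\sum_{i\in D}\left\{\frac{\alpha_i}{K(1+\alpha_i)}-ya_i\right\}. \tag{A.5}$$
Let $\bar a$ be the mean of the $a_i$ over $D$. At $y=y(U)$, (A.2) and (A.5) give
$$y\bar a=\lambda a^*+h-\rho/|D|\ge\lambda a^*>0 .$$
By (A.4), $0\le\bar a\le a^*$, and the conclusion follows. ∎

*Choice of weights.* Let $\tau$ range over the simplex $\{\tau_i\ge0,\ \sum\tau_i=R\}$, and put
$$W=\operatorname{diag}(e^{-\tau_i}),\qquad U=W^{1/2}X(X^TWX)^{-1/2}.$$
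Let $\alpha(\tau)$ be the vector of the $\alpha_i$ at $y(U)$. The map sending $\tau$ to the point of the simplex nearest to $\tau+\alpha(\tau)$ is continuous, so it has a fixed point by Brouwer's theorem. At that point, $\alpha(\tau)^T(\tau'-\tau)\le0$ for every $\tau'$ in the simplex. Hence
$$\alpha_i=\delta\quad\text{whenever }\tau_i>0. \tag{A.6}$$

Choose a fixed point for each $R=1,2,\dots$. If one of them has all $\tau_i>0$, Lemma 2 with $D=\{1,\dots,n\}$ gives $y(U)\ge\lambda$.

Otherwise, pass to a subsequence along which $U\to U_\infty$ and each $\tau_i$ converges in $[0,\infty]$. The set $D=\{i:\tau_i\to\infty\}$ is nonempty and proper. The column space of $U_\infty$ contains that of $(\lim W)^{1/2}X$, which is supported off $D$ and has dimension $p-\rho(D)$. Each $U$ also has in its column space the subspace
$$\{W^{1/2}Xb:\ x_i^Tb=0\text{ for all }i\notin D\},$$
which is supported on $D$ and has dimension $\rho(D)$. By compactness, the column space of $U_\infty$ contains a subspace with the same two properties.

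It follows that $U_\infty U_\infty^T$ is block diagonal, with $D$ block of rank $\rho(D)$. By (A.6) and continuity, $\alpha_i=\delta$ on $D$ in the limit. Condition (3.2) and Lemma 2 give $y(U_\infty)>\lambda$. Hence $y(U)>\lambda$ for some finite $R$.

*The split.* In either case we have positive weights with $y=y(U)\ge\lambda$. Lemma 1(c) provides a partition with $M_k>yI$ for all $k$. Since $M_k=C^{-1/2}C_kC^{-1/2}$, its share is at least $\lambda$.

*The leverages.* Here $h_i=\|u_i\|^2$. For $0\le t<1/\delta$, subtracting $tA_i$ from $B_1$ multiplies $F_i$ by $1-t\alpha_i>0$, so admissibility is preserved. Lemma 1(e) gives
$$-yI-tA_i+(I-A_i)/K\ge0 .$$
Letting $t\uparrow1/\delta$ yields $(1+K/\delta)h_i\le1-K\lambda$. The definitions give $1-K\lambda=h(K+2K/\delta)$. Since $K\ge2$, we conclude that $h_i\le Kh$. ∎

### A.3 Proof of Theorem 2

Normal designs are in general position with probability one. Theorem 1 therefore gives $\liminf\Lambda_K(X)\ge\lambda_K(h)$, the case $h=1/K$ being trivial. The upper bound must allow for weights that depend on $X$ and have unbounded ratios. Put $\psi(t)=t/(1+t)$, which is concave and less than 1 on $t>-1$.

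**Lemma 3.** With probability one, the following holds for every rational $\varepsilon\in(0,h/5)$. Suppose that, along some sequence of values of $n$, vectors $d\in\mathbb R^n$ make $\sum d_ix_ix_i^T$ positive definite. Then along a subsequence there are numbers $g_n>0$ and sets $S_n$ such that $|S_n|/n\to1$, $g_nd_i>-1$ on $S_n$, and
$$\liminf n^{-1}\sum_{i\in S_n}\psi(g_nd_i)\ge h-4\varepsilon .$$

*Proof.* Put $L=\varepsilon^{-2}$. For a set $N$ of at most $p-\varepsilon n$ indices and for $d\in[-L,L]^n$, let $B(N,d)$ be the restriction of the form $n^{-1}\sum d_ix_ix_i^T$ to the orthogonal complement of $\{x_i:i\in N\}$. For fixed $N$ and $d$, it can be written as $n^{-1}Z^T\operatorname{diag}(d_i:i\notin N)Z$, where $Z$ is a standard normal matrix with $\|Z\|\le\|X\|$.

We use the Marchenko–Pastur theorem in the form of Silverstein and Bai (1995), which permits $d_i$ of either sign. Suppose that $N$ and $d$ are nonrandom, that $(p-|N|)/n\to c>0$, and that the measure with mass $1/n$ at each $d_i$, $i\notin N$, converges weakly to $\nu$. Then the measure with mass $1/n$ at each eigenvalue of $B(N,d)$ converges to a measure $\pi$ of mass $c$. Its transform $g(z)=\int(t-z)^{-1}d\pi(t)$ satisfies
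$$\int\psi(g(z)t)\,d\nu(t)=c+zg(z),\qquad\operatorname{Im}z>0. \tag{A.7}$$

*Uniformity.* We show that, with probability one, this conclusion holds for all such sequences simultaneously. The argument is the concentration method of Guionnet and Zeitouni (2000). With probability one, $\|X\|\le3\sqrt n$ for large $n$. Let $\varphi$ be smooth with compact support. On the convex set $\|Z\|\le3\sqrt n$, the function $\operatorname{tr}\varphi(B)$ has Lipschitz constant at most $6L\|\varphi'\|_\infty$ in the Frobenius norm of $Z$. Extend it to all $Z$ with the same constant.

The extension differs from its mean by more than $n^{3/4}$ with probability at most $2\exp(-c_1n^{3/2})$, where $c_1>0$ depends only on $L$ and $\varphi$. There are only $\exp\{O(n\log n)\}$ choices of $N$ and of $d$ in a grid of mesh $1/n$. Rounding $d$ to the grid changes the trace by $O(1)$. By the Borel–Cantelli lemma, $\operatorname{tr}\varphi(B(N,d))$ is uniformly within $o(n)$ of a nonrandom function of $(n,N,d)$. Taking countably many $\varphi$ and $\varepsilon$ gives the simultaneous statement.

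*Truncation.* Now let $d$ be as in the lemma. At least $p$ of its entries are positive. Rescale it so that the $\lfloor p-\varepsilon n\rfloor$th largest is 1. Put $N=\{i:d_i>L\}$, and for $i\notin N$ replace $d_i$ by $\max(d_i,-L)$. The resulting restricted form is nonnegative definite.

Pass to a subsequence along which the limits $c\ge\varepsilon$ and $\nu$ exist. Then $\pi$ is supported on $[0,\infty)$, $|N|/n\to h-c$, and
$$\nu(t>1)\le c-\varepsilon\le\nu(t\ge1). \tag{A.8}$$

As $z$ traverses $(-\infty,0)$, $g(z)$ increases from 0 to some $g_0\le\infty$. Dividing (A.7) by $g(z)$ and taking imaginary parts gives $\int|\psi(g(z)t)|^2d\nu\le c$. By Fatou's lemma, this bound also holds for each real $g\in(0,g_0)$. Integrating it over bounded intervals of $g$ shows that $\nu$ has no mass below $-1/g_0$, since the pole of $\psi^2$ is not integrable. Thus (A.7) extends by continuity to real $z<0$.

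If $g_0=\infty$, then $\int\psi(gt)d\nu\to\nu(t>0)\ge c-\varepsilon$ as $g\to\infty$. If $g_0<\infty$, the integral tends to $c$ as $g\uparrow g_0$, by (A.7). It is at most $c-\varepsilon+g$ by (A.8), so $g_0\ge\varepsilon$. In both cases there is a $g\in[\varepsilon/2,g_0)$ with $\int\psi(gt)d\nu\ge c-2\varepsilon$.

Choose $t_0$ strictly between $-1/g$ and $-1/g_0$, and put $S_n=\{i:d_i>t_0\}$. Then $|S_n|/n\to1$. Since $t_0>-L$, no entry in $S_n$ was altered by the truncation. Each $i\in N$ has $\psi(gd_i)\ge1-2\varepsilon$. The required lower limit is therefore at least
$$c-2\varepsilon+(h-c)(1-2\varepsilon)\ge h-4\varepsilon .$$
Undoing the rescaling gives $g_n$. ∎

To finish the proof, suppose that $\Lambda_K(X)>y>0$ for infinitely many $n$. Take splits of share exceeding $y$, and put $\mu=y/(1-y)$. For each $k$, the vector
$$d_i^{(k)}=w_i\quad(i\in V_k),\qquad d_i^{(k)}=-\mu w_i\quad(i\notin V_k)$$
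satisfies the hypothesis of Lemma 3. Apply the lemma $K$ times and intersect the resulting sets. Because $\psi<1$, the intersection lowers each sum by at most $o(n)$.

For some large $n$, we obtain one set $S$ and numbers $g_k>0$ such that $g_kd_i^{(k)}>-1$ on $S$ and
$$|S|^{-1}\sum_{i\in S}\psi(g_kd_i^{(k)})\ge h'\quad\text{for all }k,\qquad\text{where } h'=h-5\varepsilon>0 .$$
In particular, every part meets $S$. Let $s_k$ be the fraction of the members of $S$ lying in $V_k$, and let $\omega_k$ be the corresponding fraction of the weight. Put $r_k=\{\mu(1-\omega_k)/\omega_k\}^{1/2}$.

Apply Jensen's inequality within $S\cap V_k$ and within $S\setminus V_k$, and then the Cauchy–Schwarz inequality. With the subscript $k$ suppressed and $A=g_k|S|^{-1}\sum_{S\cap V_k}w_i$, this gives
$$\begin{aligned}
h'&\le s\,\psi\!\left(\frac As\right)+(1-s)\,\psi\!\left(\frac{-r^2A}{1-s}\right)
=1-\frac{s^2}{s+A}-\frac{(1-s)^2}{1-s-r^2A}\\
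&\le1-\frac{(rs+1-s)^2}{r^2s+1-s}=\frac{(1-r)^2}{1/s+r^2/(1-s)} .
\end{aligned}$$
The first bound is also at most $(1-r^2)A$, because $\psi(t)\le t$. Hence $r<1$, and
$$r_k+\sqrt{h'}\left\{\frac1{s_k}+\frac{r_k^2}{1-s_k}\right\}^{1/2}\le1 . \tag{A.9}$$

The left side of (A.9) increases with $r_k$. It is convex in $(s_k,\log r_k)$, since sums and positive powers of log-convex functions are log-convex. The $s_k$ have mean $1/K$. The arithmetic–geometric mean inequality, applied to each $1-\omega_k=\sum_{j\ne k}\omega_j$, gives
$$\prod_k(1-\omega_k)\ge(K-1)^K\prod_k\omega_k .$$
Thus the $r_k$ have geometric mean at least $\sqrt{(K-1)\mu}$. Averaging (A.9) yields
$$\sqrt{(K-1)\mu}+\sqrt{Kh'(1+\mu)}\le1 .$$
Multiplying by $\sqrt{1-y}$ gives $\sqrt{Kh'}\le\sqrt{1-y}-\sqrt{(K-1)y}$, or
$$\arcsin\sqrt{h'}+\arcsin\sqrt y\le\arcsin K^{-1/2}.$$
By (3.1), $y\le\lambda_K(h')$. Letting $\varepsilon\to0$ completes the proof. ∎
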